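# Easy or Hard? No Dichotomy for Conjunctive Queries under Primary-Key Repairs, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering under AR semantics, also known as consistent query answering, is the task of deciding whether a query holds in every repair of inconsistent data. It underlies abduction over inconsistent knowledge bases, since every AR-hypothesis has to pass this test. For primary keys, a long-standing conjecture states that the task is in P or coNP-complete for every fixed Boolean conjunctive query. The conjecture has been proved for queries without self-joins and for some classes with self-joins. In this paper we show that it is false unless P = NP. We also show that it is undecidable whether the consistent answer to a given Boolean conjunctive query is first-order rewritable and, unless P = NP, whether it is computable in polynomial time. These results hold for constant-free queries with self-joins over binary relations whose first attribute is the key, that is, for DL-Lite TBoxes that only declare roles functional. The failure of the dichotomy carries over to signature-based existence and to verification of AR-hypotheses for conjunctive observations.

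## 1 Introduction

When a knowledge base (KB) fails to entail an expected observation, abduction explains the failure by proposing assertions that would yield the entailment. For DL-Lite and conjunctive queries, this task is well understood over consistent data [4]. Over inconsistent data, classical entailment has to be replaced. The usual choice is *AR semantics*, under which a query must hold in every maximal consistent subset, or *repair*, of the data [22].

Building on [5], Haak, Koopmann, Mahmood and Turhan introduced abduction under AR semantics and studied its combined complexity for atomic observations [10, 11, 12]. They name data complexity and more expressive observations as next steps [10]. Ideally, one would like a criterion that says, for each TBox and each conjunctive observation, whether hypotheses can be verified in polynomial time.

Such a criterion has to cover TBoxes that only declare roles functional. AR entailment is then consistent query answering under primary keys [1, 9]. The central conjecture on this problem states that it is in P or coNP-complete for every fixed Boolean conjunctive query; see [17, 18, 25]. For queries without self-joins, it was proved for two atoms [16], for simple keys [19], and finally in general by Koutris and Wijsen [20], who also showed how to decide first-order rewritability. With self-joins, it is known for path queries [17], rooted tree queries [18] and queries with two atoms [25]. For *counting* repairs, a dichotomy holds with arbitrary self-joins when keys are single attributes [24]. Fontaine showed that the conjecture for unions of conjunctive queries implies the dichotomy for conservative constraint satisfaction problems [7].

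Negative results are known for richer formalisms. Unless P = NP, there is no dichotomy for monotone monadic SNP with inequality [6], nor for classical query answering in $\mathcal{ALCF}$ [23], where first-order rewritability is also undecidable [2]. These proofs make the logic guess a computation on top of the data. Two obstacles prevent this for primary keys. All available choices are listed in the data, so an input can fix any part of a guess. Moreover, a single conjunctive query has no disjunction with which to distinguish the instructions of a machine.

In this paper we overcome both obstacles. We construct queries whose matches can compete for a key value only if they describe consecutive configurations of a machine. An input can then impose a constraint between two choices only by spelling out a complete run, and the output of that run names one of the two choices. The rate at which the machine produces new outputs therefore determines the complexity of the query. The construction (in Section 4) uses a device of Koutris and Wijsen [20], who simulate a consistent relation by two possibly inconsistent copies.

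It follows (in Section 5) that **the dichotomy conjecture is false unless P = NP**. The proof applies Ladner's delayed diagonalisation [21] to our queries. We also give an example without diagonalisation, which is solvable in time $n^{O(\log n)}$ but, under the Exponential Time Hypothesis, not in time $n^{o(\log n)}$. Furthermore, tractability of a given query is undecidable unless P = NP.

First-order rewritability (treated in Section 6) is **undecidable without any complexity assumption**. Here we reduce from the mortality of Turing machines [14], as has been done for Datalog boundedness [13].

## 2 Preliminaries

We use the complexity classes L, P, NP and coNP. The Exponential Time Hypothesis (ETH) [15] implies that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$.

### 2.1 The Description Logic Considered: Functional Roles

An *ABox* is a finite set of assertions $A(a)$ and $r(a,b)$. Distinct individual names denote distinct objects. Our *TBoxes* are finite sets of axioms $(\mathsf{funct}\ r)$ for role names $r$. Such an axiom forbids $r(a,b)$ and $r(a,b')$ with $b\ne b'$. This is a fragment of DL-Lite$_{\mathcal F}$ [3]. In database terms, $r$ is a binary relation whose first attribute is its primary key.

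A *Boolean conjunctive query* (BCQ) is an existentially quantified conjunction of atoms. Its *terms* are variables and *constants*, that is, individual names. It has a *self-join* if some concept or role name occurs in more than one atom. A *match* in an ABox is an assignment to the variables that turns every atom into an assertion of that ABox. For our TBoxes, a consistent KB entails a BCQ if and only if the BCQ has a match in its ABox.

### 2.2 Repair Semantics

A *repair* of a KB $\langle\mathcal T,\mathcal A\rangle$ is a maximal subset of $\mathcal A$ that is consistent with $\mathcal T$. We write $\langle\mathcal T,\mathcal A\rangle\models_{\mathrm{AR}}q$ if every repair entails $q$.

The *key* of $r(a,b)$ is $a$. For a functional role $r$, the $r$-assertions with a given key form an *$r$-block*, provided there are any. A repair keeps exactly one assertion from each block, and all assertions outside blocks.

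## 3 Conjunctive Observations for Inconsistent KBs

We study the complexity of each query separately, with only the ABox as input.

**Definition 1.** Let $q$ be a BCQ consisting of role atoms, and let $\mathcal T_q$ declare all its roles functional. For an ABox $\mathcal A$ over these roles, we abbreviate $\langle\mathcal T_q,\mathcal A\rangle\models_{\mathrm{AR}}q$ by $\mathcal A\models_{\mathrm{AR}}q$.

1. The problem $\mathrm{Cert}(q)$ asks, given $\mathcal A$, whether $\mathcal A\models_{\mathrm{AR}}q$.
2. The query $q$ is *FO-rewritable* if a first-order sentence defines $\mathrm{Cert}(q)$, where $\mathcal A$ is viewed as a finite structure on the individuals of $\mathcal A$ and $q$.

The problem $\mathrm{Cert}(q)$ is always in coNP, since one can guess a repair without a match. We use $n$ for the size of the input.

Following [10], an *AR-abduction problem* consists of an inconsistent KB $\langle\mathcal T,\mathcal A\rangle$ and an observation $\alpha$ that it does not AR-entail. We allow $\alpha$ to be a BCQ. An *AR-hypothesis* is an ABox $\mathcal H$ with $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathrm{AR}}\alpha$. The *existence problem over $\Sigma$* asks for a hypothesis that uses only names from the signature $\Sigma$. The *verification problem* asks whether a given ABox is a hypothesis.

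**Lemma 2.** *For every $q$ as in Definition 1, there are a fixed TBox $\mathcal T$, BCQ $\alpha$ and signature $\Sigma$ for which both existence over $\Sigma$ and verification are equivalent to $\mathrm{Cert}(q)$ under logspace reductions.*

*Proof.* Take a fresh role $d$, concept name $G$ and individual $g$. Let $\mathcal T=\mathcal T_q\cup\{(\mathsf{funct}\ d)\}$, $\alpha=q\wedge G(g)$ and $\Sigma=\{G,g\}$. An ABox AR-entails $\alpha$ if and only if it contains $G(g)$ and its restriction to the roles of $q$ AR-entails $q$. The only candidate hypothesis over $\Sigma$ is $\{G(g)\}$. Thus both problems reduce to $\mathrm{Cert}(q)$.

Conversely, add two conflicting $d$-assertions to an instance $\mathcal A$ of $\mathrm{Cert}(q)$. This gives an AR-abduction problem for which $\{G(g)\}$ is a hypothesis if and only if $\mathcal A\models_{\mathrm{AR}}q$. ∎

We can therefore concentrate on $\mathrm{Cert}(q)$. Our queries need functions whose values do not depend on the repair. Following [20], we represent a *function symbol* $f$ by two roles $f_1,f_2$ and define the *equation*

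$$f(x)\doteq y \quad\text{to be}\quad f_1(x,y)\wedge f_2(x,y).$$

An ABox $\mathcal A$ determines a partial function $f^{\mathcal A}$. We set $f^{\mathcal A}(a)=b$ if $\{f_1(a,b)\}$ and $\{f_2(a,b)\}$ are both blocks of $\mathcal A$. An assignment *solves* an equation if the equation is true for this partial function.

**Lemma 3.** *Let $q=q_{=}\wedge q'$, where $q_=$ is a conjunction of equations whose roles do not occur in $q'$. Then $\mathcal A\models_{\mathrm{AR}}q$ if and only if, for every repair $\mathcal R$, some assignment solves $q_=$ and maps $q'$ into $\mathcal R$.*

*Proof.* "⟸": Singleton blocks belong to every repair, so such an assignment is a match of $q$.

"⟹": Let $\mathcal R$ be a repair and $f$ a function symbol of $q_=$. If $f^{\mathcal A}(a)$ is undefined, then either one of the two blocks with key $a$ is missing, or they contain assertions $f_1(a,b)$ and $f_2(a,b')$ with $b\neq b'$. Change $\mathcal R$ so that it picks such a pair wherever possible. This does not affect the roles of $q'$. A match of $q$ in the resulting repair solves $q_=$ and maps $q'$ into $\mathcal R$. ∎

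Self-joins let us make an equality conditional. To illustrate this, consider a query containing

$$V(\mathit{out},0)\ \wedge\ V(\mathit{in},1)\ \wedge\ f(\mathit{out})\doteq x\ \wedge\ f(\mathit{in})\doteq y .$$

A single assignment may give $x$ and $y$ unrelated values. Now suppose that two assignments solve the equations and need different assertions from the same $V$-block. Then $\mathit{out}$ in one of them has the same value as $\mathit{in}$ in the other, so $x$ in the first equals $y$ in the second. We will use one such pair of variables for each instruction of a machine. Table 1 summarises the outcome.

| Machine encoded in $q$ | $\mathrm{Cert}(q)$ | Result |
|---|---|---|
| has finitely many outputs | in L | Lemma 8 |
| produces $a^i$ by a run computable in time $\mathrm{poly}(i)$ | coNP-complete | Lemma 10 |
| diagonalises against both cases | intermediate, if P ≠ NP | Theorem 12 |
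| needs $\Theta(2^i)$ steps for its $i$-th output | time $n^{\Theta(\log n)}$, under ETH | Theorem 14 |
| simulates a Turing machine $Z$ on arbitrary tapes | first-order iff $Z$ is mortal | Theorem 16 |

*Table 1: Overview of the queries constructed in this paper.*

## 4 Encoding Machines in Queries

### 4.1 Stack Machines — Defining the Query

**Definition 4.** A *stack machine* $M$ has a finite set $Q$ of states, a finite alphabet $\Gamma$, $m\geq1$ stacks, and a finite set $\Delta$ of transitions

$$t=(p,(u_1,v_1),\dots,(u_m,v_m),p').$$

Here $p,p'\in Q$ and $u_j,v_j\in\Gamma\cup\{\varepsilon\}$, and at least one of $u_j,v_j$ is $\varepsilon$. The transition pops $u_j$ from stack $j$ and pushes $v_j$. There are two distinguished states $s\neq h$. No transition enters $s$ or leaves $h$, and transitions entering $h$ do not change the stacks.

A *configuration* is a tuple $(p,w_1,\dots,w_m)$ with $w_j\in\Gamma^*$, where all $w_j$ are empty if $p=s$. The transition $t$ leads from $(p,w_1,\dots,w_m)$ to $(p',w'_1,\dots,w'_m)$ if $v_jw_j=u_jw'_j$ for all $j$. A *run* is a finite sequence of such steps, starting in any configuration. It is *complete* if it leads from state $s$ to state $h$. Its *output* is then the final content of stack 1.

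Let $g_M(n)$ be the number of distinct outputs of complete runs with at most $n$ steps. Stack machines may be nondeterministic. Using two stacks with bottom markers, they can simulate a Turing machine with a constant number of transitions per step.

We now define a BCQ $q_M$. Its constants are taken from the disjoint union $K=Q\cup\Gamma\cup\Delta\cup\{0,1,\mathsf{nil}\}$. Its variables are:

- $e$, $\mathit{state}$, $\mathit{next}$, $\mathit{prev}$, $c$ and $\ell$;
- $x_{j,\gamma}$ for $j\le m$ and $\gamma\in\Gamma\cup\{\varepsilon\}$, where we write $x_j$ for $x_{j,\varepsilon}$;
- $\mathit{out}_t$ and $\mathit{in}_t$ for $t\in\Delta$.

Intuitively, $e$ is a position in a run, $x_j$ is the content of stack $j$, and $x_{j,a}$ is that content with $a$ pushed on top.

For each transition $t$ as in Definition 4, let $L_t$ be the following set of pairs of terms. A pair $(\sigma,\tau)$ will express that the value of $\sigma$ before the step is the value of $\tau$ after it.

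- **(L1)** $(\mathit{state},p)$, $(p',\mathit{state})$, $(\mathit{next},t)$ and $(t,\mathit{prev})$.
- **(L2)** $(x_{j,v_j},x_{j,u_j})$ for all $j$.
- **(L3)** If $p=s$, the pairs $(x_j,\mathsf{nil})$ for all $j$. Otherwise, the pair $(c,\mathsf{nil})$.
- **(L4)** If $p'=h$, the pair $(x_1,c)$. Otherwise, the pair $(\mathsf{nil},c)$.

The query $q_M$ contains the following equations.

- **(E1)** $\mathsf{get}_z(e)\doteq z$ for every variable $z\neq e$.
- **(E2)** $\mathsf{top}(\mathsf{nil})\doteq\mathsf{nil}$ and, for all $j\le m$ and $a\in\Gamma$,
$$\mathsf{push}_a(x_j)\doteq x_{j,a},\qquad \mathsf{pop}(x_{j,a})\doteq x_j,\qquad \mathsf{top}(x_{j,a})\doteq a.$$
- **(E3)** For all $t\in\Delta$,
$$\mathsf{src}(\mathit{out}_t)\doteq e,\qquad \mathsf{tgt}(\mathit{in}_t)\doteq e,\qquad \mathsf{kind}(\mathit{out}_t)\doteq t,\qquad \mathsf{kind}(\mathit{in}_t)\doteq t.$$
- **(E4)** For all $t\in\Delta$ and $(\sigma,\tau)\in L_t$,
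$$f_{t,\sigma,\tau}(\mathit{out}_t)\doteq\sigma,\qquad f_{t,\sigma,\tau}(\mathit{in}_t)\doteq\tau.$$

Its remaining atoms, called *choice atoms*, are

$$C(c,\ell)\ \wedge\ \bigwedge_{t\in\Delta}\big(V(\mathit{out}_t,0)\wedge V(\mathit{in}_t,1)\big).$$

### 4.2 Arbitrary ABoxes — Bounding the Number of Interacting Choices

Fix any ABox $\mathcal A$ over the roles of $q_M$. We omit the superscript $\mathcal A$ from its partial functions.

A *cell* is an assignment that solves all equations of $q_M$ and maps the choice atoms into $\mathcal A$. By (E1), a cell is determined by its value on $e$. Cells fix all constants.

The *ports* of a cell $\mu$ are the individuals $\mu(\mathit{out}_t)$ and $\mu(\mathit{in}_t)$. The cell *requires* the images of its $V$-atoms, and its *label* is the assertion $C(\mu(c),\mu(\ell))$. There is a *link* $\mu\to_t\nu$ if $\mu(\mathit{out}_t)=\nu(\mathit{in}_t)$. The $V$-block of this shared port is the *block of the link*.

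**Lemma 5.** *The following hold.*

1. *If $\mu\to_t\nu$, then $\mu(\sigma)=\nu(\tau)$ for all $(\sigma,\tau)\in L_t$.*
2. *An individual occurs as a port at most twice, counting over all cells and port variables. If it occurs twice, the two occurrences form a link.*
3. *Every cell has at most one outgoing and at most one incoming link.*

*Proof.* For (1), both values equal the value of $f_{t,\sigma,\tau}$ on the shared port.

For (2), if $b=\mu(\mathit{out}_t)$, then $\mathsf{kind}(b)$ determines $t$ and $\mathsf{src}(b)$ determines $\mu$. Likewise, if $b=\nu(\mathit{in}_{t'})$, then $b$ determines $t'$ and $\nu$. If both hold, then $t=\mathsf{kind}(b)=t'$.

For (3), a link $\mu\to_t\nu$ satisfies $\mu(\mathit{next})=t$ by (L1). So $\mu$ determines $t$, and then $\nu$ by (2). The argument for incoming links uses $\mathit{prev}$. ∎

The components of the link graph are thus directed cycles and directed paths, where a single cell without links counts as a path. A port is *open* if its $V$-block contains an assertion that no cell requires. A *closed path* is a component that is a path and has no open port. We write $\mathrm{lab}(\pi)$ for the set of labels of a path $\pi$. A *$C$-repair* is a choice of one assertion from each $C$-block, and *$V$-repairs* are defined likewise.

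**Lemma 6.** *We have $\mathcal A\models_{\mathrm{AR}}q_M$ if and only if every $C$-repair contains $\mathrm{lab}(\pi)$ for some closed path $\pi$.*

*Proof.* A $V$-repair *enables* a cell if it contains all assertions that the cell requires, and *disables* it otherwise. By Lemma 3, $\mathcal A\models_{\mathrm{AR}}q_M$ holds if and only if, for every $C$-repair and $V$-repair, some enabled cell has its label in the $C$-repair.

By Lemma 5, different components use different $V$-blocks. The block of a link $\mu\to_t\nu$ offers both values $0$ and $1$. Choosing $1$ disables $\mu$, and choosing $0$ disables $\nu$.

"⟸": Consider a closed path with $k$ links and $k+1$ cells. The blocks of its links offer only $0$ and $1$, and the blocks of its other ports are singletons. So a $V$-repair disables at most $k$ of its cells. If the $C$-repair contains all labels of the path, a remaining cell gives a match.

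"⟹": Suppose that some $C$-repair contains $\mathrm{lab}(\pi)$ for no closed path $\pi$. We choose a $V$-repair separately on each component. On a cycle, choose $1$ in every link, which disables all its cells.

On a path, we can disable all cells other than any given cell $\mu$, by choosing $1$ in the links before $\mu$ and $0$ in those after it. If the path is closed, take for $\mu$ a cell whose label is missing from the $C$-repair. Otherwise, take a cell with an open port, and choose in that port's block an assertion that no cell requires. This disables every cell using that port, so the whole path is disabled. Complete the $V$-repair arbitrarily. No enabled cell has its label in the $C$-repair. ∎

Next, we determine which labels can occur together. Let $[\varepsilon]=\mathsf{nil}$. If $[w]$ is defined and $b=\mathsf{push}_a([w])$ satisfies $\mathsf{pop}(b)=[w]$ and $\mathsf{top}(b)=a$, let $[aw]=b$. Otherwise $[aw]$ is undefined. Each word thus denotes at most one individual of $\mathcal A$.

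**Lemma 7.** *Let $\mu_0\to_{t_1}\dots\to_{t_k}\mu_k$ be a path with $k\ge1$.*

1. *We have $\mu_i(c)=\mathsf{nil}$ for $0<i<k$. The same holds for $i=0$ unless $t_1$ leaves $s$, and for $i=k$ unless $t_k$ enters $h$.*
2. *If $t_1$ leaves $s$ and $t_k$ enters $h$, then $t_1,\dots,t_k$ form a complete run. If $w$ is its output, then $\mu_k(c)=[w]$.*

*Proof.* By (L1), the state entered by $t_i$ is the state left by $t_{i+1}$, as both equal $\mu_i(\mathit{state})$. Hence only $t_1$ can leave $s$, and only $t_k$ can enter $h$. Now (1) follows from (L3) and (L4).

For (2), we show by induction that $t_1,\dots,t_i$ can be executed from empty stacks, and that the resulting contents $w_j$ satisfy $\mu_i(x_j)=[w_j]$. For $i=0$, this is (L3). For the inductive step, apply (L2) to $t_{i+1}$ and stack $j$.

- If the stack is unchanged, then $\mu_{i+1}(x_j)=\mu_i(x_j)$.
- If $a$ is pushed, then $\mu_{i+1}(x_j)=\mu_i(x_{j,a})$. This equals $[aw_j]$ by (E2) for $\mu_i$.
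- If $a$ is popped, then $[w_j]=\mu_{i+1}(x_{j,a})$. By (E2) for $\mu_{i+1}$, we get $\mathsf{top}([w_j])=a$. Since $\mathsf{top}(\mathsf{nil})=\mathsf{nil}$, the word $w_j$ is nonempty, and its first letter is $a$. Writing $w_j=aw'$, we obtain $\mu_{i+1}(x_j)=\mathsf{pop}([aw'])=[w']$.

Finally, $t_k$ does not change the stacks, so (L4) gives $\mu_k(c)=\mu_{k-1}(x_1)=[w]$. ∎

Let $X$ consist of $\mathsf{nil}$ and the individuals $\mu_k(c)$ of all closed paths as in Lemma 7(2). Paths have at most $n$ links, so

$$|X|\le g_M(n)+1 .$$

By Lemma 7, every closed path has at most one label whose key lies outside $X$. This also holds trivially for paths consisting of one cell. A *selection* is a choice of one assertion from each $C$-block whose key is in $X$.

**Lemma 8.** *We have $\mathcal A\models_{\mathrm{AR}}q_M$ if and only if every selection $\mathcal S$ satisfies one of the following:*

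1. *$\mathrm{lab}(\pi)\subseteq\mathcal S$ for some closed path $\pi$;*
2. *there is a $C$-block with key outside $X$ such that, for each of its assertions $\beta$, some closed path $\pi$ has $\mathrm{lab}(\pi)\subseteq\mathcal S\cup\{\beta\}$.*

*Consequently, $\mathrm{Cert}(q_M)$ is decidable in time $n^{g_M(n)+O(1)}$, and it is in L if $M$ has finitely many outputs.*

*Proof.* If (1) or (2) holds, every $C$-repair extending $\mathcal S$ contains the labels of a closed path. If neither holds, pick from each remaining $C$-block an assertion $\beta$ for which the condition in (2) fails. The resulting $C$-repair contains the labels of no closed path, since each such path has at most one label with key outside $X$. The equivalence now follows from Lemma 6.

As $q_M$ is fixed, cells, links and open ports are recognisable in logarithmic space. Paths can be traversed in logarithmic space by Lemma 5(3). There are at most $n^{|X|}$ selections, which gives the time bound. If $|X|$ is bounded by a constant, they can be enumerated in logarithmic space. ∎

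### 4.3 Intended ABoxes — Realising Runs as Paths

For the lower bounds, we introduce a fresh individual $\overline w$ for every nonempty word $w$, and let $\overline\varepsilon=\mathsf{nil}$. A *labelled run* assigns a $C$-assertion to each position of a run, as follows. In state $s$, the assertion is arbitrary. In state $h$, its key is $\overline{w}$, where $w$ is the content of stack 1. All other positions receive $C(\mathsf{nil},\mathsf{nil})$.

**Lemma 9.** *Given a list of labelled runs of a fixed machine $M$ and a set $\mathcal C$ of $C$-assertions containing their labels, one can compute in polynomial time an ABox with the following properties. Its set of $C$-assertions is $\mathcal C$, and its link graph consists of one closed path for each listed run, with the given labels.*

*Proof.* For each position of each listed run, with configuration $(p,w_1,\dots,w_m)$, define an assignment $\mu$ as follows.

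- $\mu(e)$ is fresh, $\mu(\mathit{state})=p$, and $\mu(x_{j,\gamma})=\overline{\gamma w_j}$.
- $\mu(\mathit{next})$ and $\mu(\mathit{prev})$ are the following and the preceding transition, or $\mathsf{nil}$ if there is none.
- $C(\mu(c),\mu(\ell))$ is the label of the position.
- All ports are fresh and distinct, with one exception. If the run takes $t$ from this position to the next one, with assignment $\nu$, then $\nu(\mathit{in}_t)=\mu(\mathit{out}_t)$.

Take the union of $\mathcal C$ and the images of $q_M$ under these assignments.

No function symbol receives two values on the same argument. For (E1), this holds because the values of $e$ are distinct. For (E2), all assertions describe the usual operations on words. For (E3), each port has one kind, at most one source and at most one target. For (E4), two values can only be assigned to a shared port. These are $\mu(\sigma)$ and $\nu(\tau)$ for some $(\sigma,\tau)\in L_t$, and they agree by the definition of a labelled run.

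Hence all our assignments are cells. There are no others, because the functions $\mathsf{get}_z$ are defined only on the chosen values of $e$. The links are exactly the steps of the runs. Every $V$-assertion is required by a cell, so no port is open. ∎

**Lemma 10.** *Fix $M$. Suppose we are given a CNF formula $\varphi$ without empty clauses, a partition $Y_1,\dots,Y_k$ of its variables, and complete runs $\rho_1,\dots,\rho_k$ with distinct nonempty outputs. In time polynomial in the size of this input and in $2^{\max_i|Y_i|}$, one can compute an ABox $\mathcal A$ such that $\mathcal A\models_{\mathrm{AR}}q_M$ if and only if $\varphi$ is unsatisfiable.*

*In particular, $\mathrm{Cert}(q_M)$ is coNP-complete if, for some $a\in\Gamma$ and all $i\geq1$, a complete run with output $a^i$ is computable in time polynomial in $i$.*

*Proof.* Let $w_i$ be the output of $\rho_i$. Using clauses, literals and truth assignments as fresh individuals, let $\mathcal C$ consist of

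- $C(\mathsf{nil},\mathsf{nil})$,
- $C(\overline{w_i},\theta)$ for each $i$ and each truth assignment $\theta$ to $Y_i$, and
- $C(\kappa,\lambda)$ for each clause $\kappa$ and each literal $\lambda\in\kappa$.

Whenever an assignment $\theta$ to $Y_i$ falsifies a literal $\lambda\in\kappa$, list a copy of $\rho_i$ with first label $C(\kappa,\lambda)$ and last label $C(\overline{w_i},\theta)$. Apply Lemma 9.

A $C$-repair contains $C(\mathsf{nil},\mathsf{nil})$. It selects a truth assignment to all variables and one literal from each clause. It contains the labels of a closed path if and only if a selected literal is false. By Lemma 6, $\mathcal A\not\models_{\mathrm{AR}}q_M$ if and only if $\varphi$ is satisfiable. For the last statement, take the $Y_i$ to be singletons. ∎

### 4.4 Constant-Free Queries — Replacing Constants by Variables

Let $q_M^\circ$ be obtained from $q_M$ by replacing each $k\in K$ with a fresh variable $z_k$ and adding the following equations:

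- $\mathsf{val}_k(y)\doteq z_k$ for every $k\in K$ and every variable $y$ that is, after the replacement, the first argument of an atom;
- $\chi_k(z_k)\doteq z_1$ and $\chi_k(z_{k'})\doteq z_0$ for all distinct $k,k'\in K$.

**Lemma 11.** *The problem $\mathrm{Cert}(q_M)$ reduces to $\mathrm{Cert}(q_M^\circ)$ by a first-order, and hence logspace, many-one reduction. Conversely, $\mathrm{Cert}(q_M^\circ)$ is decidable in logarithmic space with an oracle for $\mathrm{Cert}(q_M)$. Moreover, $q_M$ is FO-rewritable if and only if $q_M^\circ$ is.*

*Proof.* Consider an ABox $\mathcal A$ and a tuple $\vec a=(a_k)_{k\in K}$ of individuals. Let $q_M[\vec a]$ result from $q_M$ by replacing each $k$ with $a_k$. Let $\mathcal A_{\vec a}$ consist of those assertions of $\mathcal A$ over the roles of $q_M$ whose key $b$ satisfies $\mathsf{val}_k(b)=a_k$ for all $k$.

Apply Lemma 3 to the added equations. The relevant assignments with $z_k\mapsto a_k$ are precisely the matches of $q_M[\vec a]$ inside $\mathcal A_{\vec a}$, provided that $\vec a$ solves the $\chi$-equations. The sets $\mathcal A_{\vec a}$ are pairwise disjoint unions of blocks, so they are repaired independently. Therefore

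$$\mathcal A\models_{\mathrm{AR}}q_M^\circ\iff \mathcal A_{\vec a}\models_{\mathrm{AR}}q_M[\vec a]\ \text{ for some $\vec a$ solving the $\chi$-equations.}\tag{$*$}$$

For the first reduction, add to an instance of $\mathrm{Cert}(q_M)$ the assertions expressing $\mathsf{val}_k(b)=k$ for all its individuals $b$. Add also the $\chi$-equations with each $z_k$ replaced by $k$. Then $\mathcal A_{\vec a}$ is the original instance for $\vec a=(k)_{k\in K}$, and is empty for all other tuples.

For the converse, we evaluate $(*)$ for each of the polynomially many tuples. If the $a_k$ are distinct, the test is an instance of $\mathrm{Cert}(q_M)$ up to renaming.

Otherwise, $a_k=a_{k'}$ for some $k\ne k'$, and $\chi_k$ forces $a_0=a_1$. All $V$-atoms of $q_M[\vec a]$ then have second argument $a_0$. To avoid matches, it is best to choose a different value in every $V$-block that offers one. Call a $C$-assertion *bad* if it is the image of the $C$-atom under an assignment that solves the equations of $q_M[\vec a]$ in $\mathcal A_{\vec a}$ and maps all $V$-atoms into singleton blocks of $\mathcal A_{\vec a}$. As there is only one $C$-atom, the test succeeds if and only if some $C$-block of $\mathcal A_{\vec a}$ consists of bad assertions. This is a first-order condition on $\mathcal A$ and $\vec a$.

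Finally, $\mathcal A_{\vec a}$ is first-order definable from $\vec a$. So $(*)$ turns a rewriting of $q_M$ into one of $q_M^\circ$. The other direction follows from the first reduction. ∎

## 5 Tractability Problem

We now choose machines that lie between the easy case of Lemma 8 and the hard case of Lemma 10. We use Kleene's recursion theorem in the following form [26]: for every total computable function $F$, there is an index $k$ such that the $k$-th program, started on empty input, outputs $F(k)$.

**Theorem 12.** *There is a constant-free BCQ $q$ over functional roles such that, if P ≠ NP, then $\mathrm{Cert}(q)$ is neither in P nor coNP-hard, even under polynomial-time Turing reductions. Moreover, if P ≠ NP, the problems $\mathrm{Cert}(q)$ for constant-free BCQs lie in infinitely many polynomial-time Turing degrees.*

*Proof.* Consider a deterministic Turing machine $Z$ that runs forever on the empty tape and has some of its states marked as *active*. Let $M(Z)$ be a stack machine that simulates $Z$ on stacks 2 and 3, with a constant number of transitions per step. For each step from an active state, it pushes one letter $a$ onto stack 1. After any simulated step, it may move to $h$. Put $q(Z)=q^\circ_{M(Z)}$.

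**Claim.** *If $Z$ is eventually always inactive, then $\mathrm{Cert}(q(Z))$ is in P. If $Z$ is eventually always active, then $\mathrm{Cert}(q(Z))$ is coNP-complete.*

In the first case, $M(Z)$ has finitely many outputs, and Lemma 8 applies. In the second case, simulating $Z$ yields, for each $i\ge1$, a complete run of length $O(i)$ with output $a^i$, and Lemma 10 applies. Lemma 11 transfers both conclusions to $q(Z)$. This proves the claim.

Fix a finite set $\mathcal B$ of decidable languages. Let $D_1,D_2,\dots$ and $R_1,R_2,\dots$ be effective enumerations of the deterministic machines and oracle machines with polynomial clocks. For each index $k$, define $Z_k$ as follows. It first runs the $k$-th program on empty input. If the output is not a BCQ over roles, it loops. If the output is such a query $q$, it performs two phases for each $i=1,2,\dots$:

1. Using only active states, it searches for an input on which $D_i$ disagrees with $\mathrm{Cert}(q)$.
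2. Using only inactive states, it searches, for each $B\in\mathcal B$ in turn, for an input on which $R_i$ with oracle $\mathrm{Cert}(q)$ disagrees with $B$.

Each candidate input can be checked, since $\mathrm{Cert}(q)$ is decidable uniformly in $q$. The function $k\mapsto q(Z_k)$ is total and computable. By the recursion theorem, there is a $k$ such that the $k$-th program outputs $q:=q(Z_k)$.

Assume that P ≠ NP and that no member of $\mathcal B$ is in P. We show that every search of $Z_k$ terminates. If a search in Phase 1 does not, then $D_i$ decides $\mathrm{Cert}(q)$. But $Z_k$ then stays active, so $\mathrm{Cert}(q)$ is coNP-complete by the claim. This contradicts P ≠ NP. If a search in Phase 2 does not terminate, then some $B\in\mathcal B$ reduces to $\mathrm{Cert}(q)$. But $Z_k$ then stays inactive, so $\mathrm{Cert}(q)$ is in P. Hence $B$ is in P, again a contradiction.

Thus $\mathrm{Cert}(q)$ is not in P, and no member of $\mathcal B$ is polynomial-time Turing reducible to it. Taking $\mathcal B=\{\mathrm{SAT}\}$ proves the first statement. If only finitely many degrees occurred, we could let $\mathcal B$ contain a representative of each one other than P. The resulting query would belong to none of these degrees. ∎

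Together with Lemma 2, this rules out a dichotomy for abduction as well.

**Corollary 13.** *If P ≠ NP, there are a TBox of functionality axioms, a BCQ observation and a signature $\Sigma$ for which existence over $\Sigma$ and verification of AR-hypotheses are in coNP, but neither in P nor coNP-hard, in data complexity.*

Under a stronger assumption, a machine that repeatedly doubles a counter is enough.

**Theorem 14.** *There is a constant-free BCQ $q$ over functional roles such that $\mathrm{Cert}(q)$ is decidable in time $n^{O(\log n)}$. Under ETH, it is neither decidable in time $n^{o(\log n)}$ nor coNP-hard.*

*Proof.* Let $M$ first place one letter on stack 2, using bottom markers on stacks 2 and 3. It then works in rounds. In each round, it pushes $a$ onto stack 1 and doubles the number of letters on stack 2 with the help of stack 3. After any round it may move to $h$. Its outputs are the words $a^i$ with $i\geq 1$, and producing $a^i$ takes $\Theta(2^i)$ steps. Let $q=q_M^\circ$. By Lemma 11, it suffices to consider $q_M$.

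*Membership:* We have $g_M(n)=O(\log n)$, so Lemma 8 gives the upper bound. If the problem were coNP-hard, 3-SAT would be decidable in quasi-polynomial time, contrary to ETH.

*Hardness:* Given a 3-CNF formula with $N$ variables, partition the variables into at most $\lceil\sqrt N\rceil$ sets of size at most $\lceil\sqrt N\rceil$. Lemma 10 constructs an ABox of size $n=2^{O(\sqrt N)}$ in time $2^{O(\sqrt N)}$. An algorithm with running time $n^{o(\log n)}$ would therefore decide 3-SAT in time $2^{o(N)}$. ∎

Even among queries that are known to be either easy or coNP-complete, the two cases cannot be told apart.

**Theorem 15.** *From a Turing machine $Z$, one can compute a constant-free BCQ $q$ over functional roles such that $\mathrm{Cert}(q)$ is coNP-complete if $Z$ halts on the empty tape, and in L otherwise. Hence, if P ≠ NP, it is undecidable whether $\mathrm{Cert}(q)$ is in P.*

*Proof.* Let $M$ simulate $Z$ on stacks 2 and 3. Once $Z$ halts, $M$ pushes any number of letters $a$ onto stack 1 and moves to $h$. If $Z$ does not halt, $M$ has no outputs. Otherwise, each $a^i$ is the output of an easily computed run of length $i+O(1)$. Take $q=q^\circ_M$ and apply Lemmas 8, 10 and 11. ∎

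## 6 Rewritability Problem

For rewritability, paths that describe incomplete runs matter too, since a first-order sentence cannot follow long paths. We therefore consider machines that start in arbitrary configurations.

Let $Z$ be a deterministic Turing machine with a two-way infinite tape, whose head moves in every step. Its configurations may contain infinitely many non-blank symbols. The machine is *mortal* if it halts from every configuration. Hooper proved that mortality is undecidable [14].

A mortal machine halts within a uniformly bounded number of steps. Indeed, view tapes relative to the head. The sets of configurations that survive $k$ steps form a decreasing sequence of closed sets in a compact space. If all of them are nonempty, so is their intersection.

**Theorem 16.** *It is undecidable whether a given constant-free BCQ over functional roles is FO-rewritable. This holds even for queries $q$ with $\mathrm{Cert}(q)$ in L.*

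*Proof.* Given $Z$, we define a machine $M$ with two stacks, which hold the tape to the left and to the right of the head. Its alphabet $\Gamma$ is the tape alphabet. Its states are the pairs $(p,a)$ of a state of $Z$ and a scanned symbol, together with states $s,h$ that occur in no transition.

Suppose that $Z$, on reading $a$ in state $p$, writes $b$, enters $p'$ and moves right. For every $a'\in\Gamma$, the machine $M$ then has a transition from $(p,a)$ to $(p',a')$ that pushes $b$ onto stack 1 and pops $a'$ from stack 2. Moves to the left are symmetric.

As $M$ has no outputs, $\mathrm{Cert}(q_M)$ is in L. By Lemma 11, the following claim proves the theorem.

**Claim.** *The machine $Z$ is mortal if and only if $q_M$ is FO-rewritable.*

"⟹": Suppose that $Z$ always halts within $k_0$ steps, and consider any ABox. Assign an infinite word $\omega(b)$ to each individual $b$ by following $\mathsf{pop}$. If $\mathsf{top}(b)\in\Gamma$ and $\mathsf{pop}(b)$ is defined, let $\omega(b)=\mathsf{top}(b)\,\omega(\mathsf{pop}(b))$. Otherwise, let $\omega(b)$ consist of blanks. By (E2), every cell $\mu$ satisfies

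$$\omega(\mu(x_{j,a}))=a\,\omega(\mu(x_j)).$$

Associate with each cell $\mu$ that lies on a link the configuration of $Z$ given by $\mu(\mathit{state})$, $\omega(\mu(x_1))$ and $\omega(\mu(x_2))$. By (L1) and (L2), each link is a step of $Z$ between these configurations. Thus every path has at most $k_0$ links.

Cells, links and open ports are first-order definable. So are closed paths with at most $k_0$ links, and their labels. Moreover, $X=\{\mathsf{nil}\}$, so a selection contains at most one assertion. The criterion of Lemma 8 is therefore a first-order sentence.

"⟸": Suppose that $Z$ is not mortal. For every $k\ge1$, there is then a run of $M$ with transitions $t_1,\dots,t_k$. To obtain it, keep $k$ symbols on each side of the head in a non-halting configuration. Take two copies of this run, labelled by $C(\mathsf{nil},\mathsf{nil})$ throughout. Let $\mu_i^d$ be the assignment from the proof of Lemma 9 for position $i\in\{0,\dots,k\}$ of copy $d\in\{0,1\}$.

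Given bits $b_1,\dots,b_k$, modify the shared ports by redefining

$$\mu_i^d(\mathit{in}_{t_i}):=\mu_{i-1}^{\,d\oplus b_i}(\mathit{out}_{t_i}).$$

The two copies agree on all terms that occur in the sets $L_t$. The proof of Lemma 9 therefore still applies, and yields an ABox with two closed paths. They switch copies at step $i$ exactly if $b_i=1$.

Now open the unshared ports $\mu_0^0(\mathit{in}_{t_1})$ and $\mu_k^0(\mathit{out}_{t_1})$ by adding to each of their $V$-blocks an assertion with value $\mathsf{nil}$. If $b_1+\dots+b_k$ is even, both ports lie on the same path, and the other path remains closed. If the sum is odd, neither path is closed. By Lemma 6, the ABox AR-entails $q_M$ if and only if the sum is even.

The ABox has $O(k)$ individuals, which do not depend on the bits. Each assignment $\mu_i^d$ depends on at most one bit, so the presence of any assertion is a constant or a disjunction of input literals. A first-order rewriting would thus give polynomial-size circuits of constant depth for parity. Such circuits do not exist [8]. ∎

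## 7 Conclusion and Future Work

**Summary.** Unless P = NP, consistent query answering under primary keys has no P/coNP dichotomy for Boolean conjunctive queries. Under the same assumption, infinitely many degrees of complexity occur, and tractability is undecidable. First-order rewritability is undecidable unconditionally. Binary relations with single-attribute keys suffice, and the queries need no constants. Unless P = NP, the data complexity of AR abduction for conjunctive observations therefore has no dichotomy in any DL-Lite dialect with functional roles.

**Future Work.** Our queries are large and cyclic, and they have many self-joins. The results thus leave room for dichotomies between the classes of [17, 18, 20, 25] and the general case. Acyclic queries with arbitrary self-joins are a natural candidate. It would also be useful to know how few atoms suffice for intermediate complexity, and which polynomial-time degrees contain a problem $\mathrm{Cert}(q)$. For abduction, one may look for decidable conditions on conjunctive observations that guarantee tractable verification.

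## References

1. M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. In *PODS*, 1999.
2. M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.*, 39(4), 2014.
3. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, and R. Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reason.*, 39(3), 2007.
4. D. Calvanese, M. Ortiz, M. Šimkus, and G. Stefanoni. Reasoning about explanations for negative query answers in DL-Lite. *J. Artif. Intell. Res.*, 48, 2013.
5. J. Du, K. Wang, and Y.-D. Shen. Towards tractable and practical ABox abduction over inconsistent description logic ontologies. In *AAAI*, 2015.
6. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1), 1998.
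7. G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? *ACM Trans. Comput. Log.*, 16(1), 2015.
8. M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Syst. Theory*, 17, 1984.
9. A. Fuxman and R. J. Miller. First-order query rewriting for inconsistent databases. *J. Comput. Syst. Sci.*, 73(4), 2007.
10. A. Haak, P. Koopmann, Y. Mahmood, and A.-Y. Turhan. Why not? Developing ABox abduction beyond repairs. In *DL*, CEUR Workshop Proceedings 4091, 2025.
11. A. Haak, P. Koopmann, Y. Mahmood, and A.-Y. Turhan. ABox abduction for inconsistent knowledge bases under repair semantics. In *KR*, 2026. arXiv:2605.01341.
12. A. Haak, P. Koopmann, Y. Mahmood, and A.-Y. Turhan. The more the merrier: Combining properties for ABox abduction under repair semantics in $\mathcal{EL}_\bot$. In *DL*, 2026. arXiv:2606.19197.
13. G. G. Hillebrand, P. C. Kanellakis, H. G. Mairson, and M. Y. Vardi. Undecidable boundedness problems for Datalog programs. *J. Log. Program.*, 25(2), 1995.
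14. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symb. Log.*, 31(2), 1966.
15. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.
16. P. G. Kolaitis and E. Pema. A dichotomy in the complexity of consistent query answering for queries with two atoms. *Inf. Process. Lett.*, 112(3), 2012.
17. P. Koutris, X. Ouyang, and J. Wijsen. Consistent query answering for primary keys on path queries. In *PODS*, 2021.
18. P. Koutris, X. Ouyang, and J. Wijsen. Consistent query answering for primary keys on rooted tree queries. *Proc. ACM Manag. Data*, 2(2), 2024.
19. P. Koutris and D. Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In *ICDT*, 2014.
20. P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.*, 42(2), 2017.
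21. R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM*, 22(1), 1975.
22. D. Lembo, M. Lenzerini, R. Rosati, M. Ruzzi, and D. F. Savo. Inconsistency-tolerant query answering in ontology-based data access. *J. Web Semant.*, 33, 2015.
23. C. Lutz and F. Wolter. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.*, 13(4), 2017.
24. D. Maslowski and J. Wijsen. Counting database repairs that satisfy conjunctive queries with self-joins. In *ICDT*, 2014.
25. A. Padmanabha, L. Segoufin, and C. Sirangelo. A dichotomy in the complexity of consistent query answering for two atom queries with self-join. *Proc. ACM Manag. Data*, 2(2), 2024.
26. H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
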